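\documentclass[aps,prl,onecolumn,showpacs]{revtex4}
\usepackage{amssymb,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\begin{document}

\title{\bf The optimal reverse current of a weak and strongly asymmetric\\ collective flashing ratchet is of order $N^{-3/5}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A controller watches $N$ Brownian particles and switches their common sawtooth potential on and off. We ask how fast it can drive them against the direction favored by the potential. For every sawtooth we construct a protocol whose current is at least of order $N^{-3/5}$ for large $N$. If the sawtooth is sufficiently asymmetric and, given its asymmetry, sufficiently weak, we prove that no protocol improves on this order, and that reaching it takes of order $N^{2/5}$ switches per unit time. In that range of parameters the $1/\sqrt N$ law of the Gaussian approximation cannot be attained by any controller.
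\end{abstract}
\pacs{05.40.-a, 02.30.Yy}
\maketitle

A flashing ratchet turns thermal noise into directed motion by switching a periodic potential on and off \cite{reimann}. When $N$ particles share the potential, a controller that observes them has one switch with which to exploit $N$ independent sources of noise. Cao, Dinis and Parrondo \cite{cdp} introduced this problem and studied the protocol that keeps the potential on while the total force is positive. Their approximations and simulations give a current of order $1/\ln N$ when the potential favors the direction chosen by the controller, and of order $1/\sqrt N$ when it is symmetric. They asked for the optimal protocol for $N>1$.

Better protocols have since been found, based on thresholds \cite{threshold} or on net displacements \cite{craig}, and the Bellman equation has been solved numerically for two particles \cite{roca}. The review \cite{optimal} argues that feedback gives no advantage at $N=\infty$ and lists finite $N>1$ as unsolved. Feito and Cao \cite{reversal} considered the remaining case, in which the potential opposes the controller. For the protocol of \cite{cdp} they reported a $1/\sqrt N$ decay for every opposing asymmetry. General arguments for centrally controlled populations also lead to corrections of size $1/\sqrt N$ \cite{gast}.

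In this Letter we determine the order of the best current over \emph{all} protocols for an open set of opposing sawtooth potentials. The exponent has a simple origin. In a time $h$ about $N\sqrt h$ particles cross a kink of the potential, so the force per particle fluctuates by $h^{1/4}/\sqrt N$. This is the familiar $t^{1/4}$ law for independent Brownian particles \cite{harris}. A controller that acts every $h$ can rectify the fluctuation, but its switching also operates the ordinary ratchet, which produces a current of order $h^{3/2}$ in the wrong direction. The two effects balance at $h\sim N^{-2/5}$. Most of the work goes into proving that no schedule, however irregular, avoids the cost.

Consider the model of \cite{cdp}. The potential $V$ rises linearly by $V_0$ over a fraction $a$ of its period and falls linearly over the fraction $b=1-a$. In units where $kT$ and the friction are 1 and the period is 2,
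\begin{equation}
dx_i=\alpha(t)F(x_i)\,dt+\sqrt2\,dW_i,\qquad F=-V'=\varepsilon f,\qquad f={\bf 1}_{(-b,b)}-b\ \ \text{on }[-1,1],\qquad \varepsilon=\frac{V_0}{2ab}.
\end{equation}
The particles start independently and uniformly in one period. A \emph{protocol} is any nonanticipating process $\alpha(t)\in\{0,1\}$. It may use the whole past of all the particles, as well as extra randomness. Its current is
\[
v=\limsup_{t_f\to\infty}\E[x_{\rm cm}(t_f)-x_{\rm cm}(0)]/t_f ,
\]
where $x_{\rm cm}$ is the center of mass. Let $v_N$ be the supremum of $v$ over all protocols, and $v_{\rm ol}$ the supremum over deterministic periodic (open-loop) ones. The potential opposes the controller when $a>1/2$. Below, $c$ and $C$ are positive constants that depend at most on $a$ and $V_0$.

We prove the following two statements.
\begin{itemize}
\item \emph{Theorem 1 (any sawtooth).} For all $0<a<1$ and $V_0>0$, and all large $N$,
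\begin{equation}\label{thm1}
\max\{v_{\rm ol},\,cN^{-3/5}\}\le v_N\le v_{\rm ol}+CN^{-1/2}.
\end{equation}
For $a=1/2$, $v_N$ is of exact order $N^{-1/2}$.

\item \emph{Theorem 2 (weak and strongly opposing sawtooth).} There is $a_0<1$, and for each $a\in(a_0,1)$ a height $V_*(a)>0$, such that for $0<V_0<V_*(a)$ one has $v_{\rm ol}=0$ and, for all large $N$,
\begin{equation}\label{thm2}
cN^{-3/5}\le v_N\le CN^{-3/5}.
\end{equation}
For these parameters, a protocol whose long-run mean number of switches per unit time is at most $r$ has
\begin{equation}\label{rate}
v\le C(1+r)^{1/6}N^{-2/3}.
\end{equation}
\end{itemize}
We first separate the mean-field motion from the fluctuations, and then construct the protocol of Theorem 1. Next we prove a deterministic inequality for the cost of an arbitrary schedule. Theorem 2 follows by comparing this cost with the gain from fluctuations.

\medskip

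We begin with notation and standard estimates. On the circle of length 2, write $(\phi,\mu)=\int\phi\,d\mu$, and let $P_s$ be the heat kernel, with $P_s=0$ for $s<0$. Primes are space derivatives and dots are time derivatives. Uniformly in $x$ and in $0<u\le1$,
\begin{equation}\label{heat}
\int e^s\big(\|P_s'\|_1+|P_s'(x)|\big)ds\le C,\qquad
\int e^s\big(\|P_{s+u}'-P_s'\|_1+|P_{s+u}'(2b)-P_s'(2b)|\big)ds\le C\sqrt u .
\end{equation}
For a Lipschitz function $\phi$,
\begin{equation}\label{kink}
\big(P_s'*(f\phi)\big)'=P_s'*(f\phi')+\phi(-b)P_s'(x+b)-\phi(b)P_s'(x-b).
\end{equation}
At a kink $\pm b$, a derivative or a force always means the average of its two one-sided values. When (\ref{kink}) is integrated in $s$, the term centered at a kink is odd about it and drops out of this average.

The propagator $U_{t,s}$ of a Fokker-Planck equation with bounded measurable drift obeys two-sided Gaussian bounds for $t-s\le2$ \cite{aronson}. Hence a solution with uniform initial density stays between two positive constants, and data of zero mass decay exponentially. Together with Duhamel's formula at short times, this gives
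\begin{equation}\label{prop}
\|U_{t,s}\,g'\|_p\le C(t-s)^{-1/2}e^{-c(t-s)}\|g\|_p,\qquad p=2,\infty .
\end{equation}

Let $\mu_t$ be the empirical measure of the particles. Let $\rho_t$ solve the mean-field equation $\dot\rho=\rho''-\alpha(F\rho)'$ from the uniform density, \emph{with the same random} $\alpha$. We claim that for every protocol the fluctuation $\eta=\mu-\rho$ satisfies
\begin{equation}\label{fluc}
\E(\phi,\eta_t)^2\le \frac CN\|\phi\|_2^2,\qquad
\E(\phi,\eta_{t+s}-\eta_t)^2\le \frac{C\sqrt s}{N}\|\phi\|_{\rm BV}^2 .
\end{equation}
To see this, put $\zeta_{t,s}=\mu_t-U_{t,s}\mu_s$, with $U$ the propagator for the drift $\alpha F$. It\^o's formula gives
\begin{equation}\label{mild}
(\phi,\zeta_{t,s})=\int_s^t\alpha(u)\big(F\,(P'_{t-u}*\phi),\zeta_{u,s}\big)du+\frac{\sqrt2}{N}\sum_i\int_s^t(P'_{t-u}*\phi)(x_i(u))\,dW_i .
\end{equation}
The law of $x_i$ solves a Fokker-Planck equation with the bounded drift $\E[\alpha|x_i]F$, so it has a bounded density. The last term of (\ref{mild}) therefore has variance at most
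$CN^{-1}\int_0^{t-s}\|P_u'*\phi\|_2^2\,du\le C\|\phi\|_2^2/N$.
Since $\|P'_u*\phi\|_2\le Cu^{-1/2}\|\phi\|_2$, Gronwall's lemma yields the first bound in (\ref{fluc}) for $\zeta_{t,s}$ when $t-s\le1$. The process $\eta$ obeys (\ref{mild}) with the extra term $(P_{t-s}*\phi,\eta_s)$, so the same bound holds for $\eta_t$ when $t\le1$.

For $t>1$, with $n=\lfloor t\rfloor$, write
\[
\eta_t=\sum_{0\le j<n}U_{t,t-j}\,\zeta_{t-j,t-j-1}+U_{t,t-n}\,\eta_{t-n}.
\]
Testing against Fourier modes shows that each measure on which $U$ acts here is $g'$ for some $g$ with $\E\|g\|_2^2\le C/N$. The pathwise bound (\ref{prop}) sums all the terms except $j=0$, which was treated above. This proves the first bound. The second follows from the equation for $\eta$, because a function of bounded variation has $\|P_s*\phi-\phi\|_2\le Cs^{1/4}\|\phi\|_{\rm BV}$ and $\|P_u'*\phi\|_2\le Cu^{-1/4}\|\phi\|_{\rm BV}$.

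For a deterministic periodic schedule $\alpha$, let $v[\alpha]$ be its current and let $\av{\cdot}$ denote the time average over a period. Given a protocol and a horizon $t_f$, we extend each realization of $\alpha$ from $[0,t_f)$ periodically. Transients decay exponentially, so
\begin{equation}\label{split}
\frac{\E[x_{\rm cm}(t_f)-x_{\rm cm}(0)]}{t_f}=\E\,v[\alpha]+\frac1{t_f}\E\int_0^{t_f}\alpha\,(F,\eta_t)\,dt+O(1/t_f).
\end{equation}
With (\ref{fluc}), this proves the upper bound in (\ref{thm1}). For $a=1/2$ the density $\rho$ is even about a kink and $F$ is odd, so $v_{\rm ol}=0$.

\medskip

We now construct \emph{the protocol}. For $0\le\theta\le1$ define $H_\theta$ by requiring that $H_\theta'\propto e^{\theta V}$, that $H_\theta(0)=0$, and that $H_\theta(x)-x$ be periodic. Then $H_\theta''+\theta FH_\theta'=0$. Set
\[
H=H_{1/2},\qquad G=FH',\qquad \beta=\alpha-\tfrac12,\qquad \rho_{\rm eq}\propto e^{-V/2}.
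\]
Displacements can be measured with $H$ instead of $x$, and $H(x_i)$ has drift $\beta\,G(x_i)$.

Divide time into short periods of length $h$. In each period use one of two patterns with equal halves: on then off $(+)$, or off then on $(-)$. Let $u_\pm(x)$ be the expected increase of $H$ over one period for a particle starting at $x$. At the start of each period, \emph{choose the pattern with the larger value of $\sum_iu_\pm(x_i)$}. With $u_e=(u_++u_-)/2$ and $u_o=(u_+-u_-)/2$, the expected advance per particle in that period is
\begin{equation}\label{advance}
(u_e,\mu)+|(u_o,\mu)| .
\end{equation}

The functions $u_\pm$ are the values at $t=0$ of the solutions of
\[
u(t)=\int_t^hP_{s-t}*\big[\beta(s)G+\alpha(s)Fu'(s)\big]ds .
\]
The measure $G'$ consists of nonzero atoms at $\pm b$ and a bounded density. Iteration gives $\|u'\|_\infty\le C\sqrt h$ and $\|u'\|_1\le Ch$. The term $\beta G$ changes sign with the pattern, and hence
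\begin{equation}\label{ubounds}
\|u_o\|_\infty\le Ch,\qquad \|u_e\|_\infty\le Ch^{3/2},\qquad \|u_e\|_1\le Ch^2 .
\end{equation}
Near $b$, the derivative $u_o'$ is a fixed nonzero multiple of $\int_0^h\beta_+(s)P_s(x-b)\,ds$, up to $O(h)$. At $x=b$ this integral is asymptotic to $(\sqrt2-1)\sqrt{h/4\pi}$. By scaling, $u_o'$ has a fixed sign and $|u_o'|\ge c\sqrt h$ on an interval $|x-b|\le c\sqrt h$.

To bound the second term of (\ref{advance}) from below, condition on the history up to the start of the previous period. During that period the particles move independently. Suppose that $n$ of them start it within $\sqrt h$ of $b$. Each of these ends it with density at least $c/\sqrt h$ on the interval just found, so ${\rm Var}\,u_o(x_i)\ge ch^2$.

The centered sum $Z$ of all the $u_o(x_i)$ thus has variance $\sigma^2\ge cnh^2$. Its terms are $O(h)$, so $\E Z^4\le C\sigma^4$ when $n\ge1$, and H\"older's inequality gives $\E|Z|\ge c\sigma$. Adding a constant to $Z$ reduces $\E|Z|$ by at most a factor 2. Finally, $\rho\ge c$ and (\ref{fluc}) show that $n\ge cN\sqrt h$ with probability at least $1/2$, once $N\sqrt h$ is large. Therefore
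\begin{equation}\label{gain}
\E|(u_o,\mu)|\ge c\,h^{5/4}N^{-1/2}.
\end{equation}

For the first term of (\ref{advance}) we need two facts:
\begin{equation}\label{twofacts}
\|\rho_t-\rho_{\rm eq}\|_\infty\le C\sqrt h+Ce^{-ct},\qquad |(u_\pm,\rho_{\rm eq})|\le Ch^{5/2}.
\end{equation}
By Duhamel's formula and (\ref{heat}), $\rho$ is H\"older continuous of order $1/2$ in time, in the supremum norm. Let
$\psi_t=-\int_0^t\beta(s)P'_{t-s}*(F\rho_s)\,ds$.
Since $\beta$ has zero integral over each period, a period at distance $u\ge h$ from $t$ contributes at most $Ch(hu^{-3/2}+h^{1/2}u^{-1/2})e^{-u}$ to $\psi_t$. The closer periods contribute $O(\sqrt h)$. Thus $\|\psi_t\|_\infty\le C\sqrt h$. The function $\rho-\rho_{\rm eq}-\psi$ solves the Fokker-Planck equation with drift $F/2$ and source $-(F\psi)'/2$, and (\ref{prop}) gives the first fact.

For the second fact, let $\tilde\rho$ start from $\rho_{\rm eq}$ and follow either pattern, so that $(u_\pm,\rho_{\rm eq})=\int_0^h\beta\,(G,\tilde\rho_t)\,dt$. Duhamel's formula with (\ref{heat}) and (\ref{kink}) shows that $\tilde\rho'$ is bounded, that $\tilde\rho=\rho_{\rm eq}+O(\sqrt h)$, and that $\tilde\rho'(\pm b)=\rho_{\rm eq}'(\pm b)+O(\sqrt h)$. The flux $j=\alpha F\tilde\rho-\tilde\rho'$, which is continuous in $x$, therefore equals $\beta F\rho_{\rm eq}+O(\sqrt h)$ at the kinks. Integrating $(\tilde\rho-\rho_{\rm eq})'$ by parts between the kinks, we obtain
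\[
\frac{d}{dt}(G,\tilde\rho_t)=(j,G')=c_1\beta(t)+O(\sqrt h)
\]
for a real constant $c_1$. The second fact follows, because $\int_0^h\beta$ and $\int_0^h\beta(t)\int_0^t\beta$ both vanish.

Now write $\mu=\rho_{\rm eq}+(\rho-\rho_{\rm eq})+\eta$ in the first term of (\ref{advance}). By (\ref{ubounds}), $\|u_e\|_2\le Ch^{7/4}$. Equations (\ref{fluc}) and (\ref{ubounds})--(\ref{twofacts}) then give, for small $h$ and large $N\sqrt h$,
\begin{equation}
v\ge (c\,h^{1/4}-Ch^{3/4})N^{-1/2}-Ch^{3/2}.
\end{equation}
Taking $h$ to be a small multiple of $N^{-2/5}$ yields $v\ge cN^{-3/5}$. For $a=1/2$ the function $u_e$ is odd about a kink, so $(u_e,\rho)=0$ and the last term is absent. A small fixed $h$ then gives $v\ge cN^{-1/2}$. This proves Theorem 1.

\medskip

We turn to \emph{the cost of an arbitrary schedule}. Let $\alpha$ be deterministic and periodic, with values in $[0,1]$. We first need a measure of how far it is from a constant. For functions of time with the same period and with values in $[0,1]$, put
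\[
\Delta(X,Y)=\av{X^3-Y^3-3Y^2(X-Y)}=\av{(X-Y)^2(X+2Y)} .
\]
This is convex in $X$ and dominates $\av{|X-Y|^3}$. It is comparable to the squared distance $\av{(X^{3/2}-Y^{3/2})^2}$. If $X$ is random, $\E\Delta(X,Y)$ is smallest at $Y=\E X$, where it equals $\E\av{X^3}-\av{(\E X)^3}$. For $n\ge3$ we also have
\begin{equation}\label{amgm}
0\le\frac1n\sum_{i=1}^n\av{X_i^n}-\av{X_1\cdots X_n}\le Cn^2\sum_{i=1}^n\Delta(X_i,Y).
\end{equation}
Indeed, the integrand vanishes to second order on the diagonal. By Taylor's formula it is at most $n^2X_{\max}(X_{\max}-X_{\min})^2\le n^2(X_{\max}^{3/2}-X_{\min}^{3/2})^2$.

For an interval $J$, let $\alpha_J(t)$ be the mean of $\alpha$ over $t+J$, and put $M(\ell)=\langle\alpha_{[0,\ell]}^3\rangle$. Let $\lambda=b^2$. Choose $J=[s,s+\ell]$ at random, with $s$ uniform on $[0,2]$ and $\ell$ independent with density proportional to $\sqrt\ell$ on $(0,\lambda)$. Define
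\begin{equation}
\alpha_*=\E_J\,\alpha_J,\qquad \D=\E_J\,\Delta(\alpha_J,\alpha_*)=\min_Y\E_J\,\Delta(\alpha_J,Y)\le1 .
\end{equation}
We will prove that, for the parameters of Theorem 2, \emph{every periodic schedule satisfies}
\begin{equation}\label{oneway}
v[\alpha]\le-c\,\D .
\end{equation}
In particular $v_{\rm ol}=0$. Earlier rigorous results on the direction of transport \cite{vorotnikov,kuv} treat particular switching regimes, whereas here the bound must be uniform in the schedule.

We first record what $\D$ controls. For $\ell\le\ell'$, slide a window of length $\ell$ across $[0,\ell']$. Give the interval $[s,s+\ell]\cap[0,\ell']$, for $-\ell<s<\ell'$, a weight proportional to its length. The resulting mixture of the functions $\alpha_J$ has mean $\alpha_{[0,\ell']}$. With $\bar M(\ell)=2\ell^{-2}\int_0^\ell uM(u)\,du$, the mean of $\av{\alpha_J^3}$ is $(1-\ell/\ell')M(\ell)+(\ell/\ell')\bar M(\ell)$. Consequently
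\begin{equation}\label{window}
M(\ell)-M(\ell')\ge\frac1{\ell'}\int_0^{\ell'-\ell}\Delta(\alpha_{[s,s+\ell]},\alpha_{[0,\ell']})\,ds-\frac{\ell}{\ell'}\big[\bar M(\ell)-M(\ell)\big].
\end{equation}
Let $\delta(\ell)=\sup_t\Delta(\alpha_{[t,t+\ell]},\alpha_*)/(1+t^2)$. With absolute constants,
\begin{equation}\label{delta}
\int_0^\lambda\!\sqrt\ell\,\delta(\ell)\,d\ell\le C\lambda^{3/2}\D,\qquad
\delta(\ell)\le C\big[(\lambda/\ell)^{3/2}+1+\ell^2\big]\D,\qquad
|M(\ell)-M(\lambda)|\le C\big[\delta(\ell)+(1+\ell^2)\D\big].
\end{equation}
To prove these bounds, take $0\le t\le1$, compare both $\alpha_*$ and $\alpha_*(\cdot+t)$ with $\alpha_{J+t}$, and average over those $J$ with $s\le1$. The triangle inequality gives $\Delta(\alpha_*(\cdot+t),\alpha_*)\le C(1+t^2)\D$, first for these $t$ and then for all $t$. Hence $\delta(\ell)\le C[\Delta(\alpha_{[s,s+\ell]},\alpha_*)+\D]$ for every $s\in[0,2]$, which proves the first bound.

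For $\ell\le\lambda$, the sliding window with $\ell'=\ell$ and convexity give $\delta(\ell)\le C\ell^{-2}\int_0^\ell u\,\delta(u)\,du$, and the second bound follows from the first. For $\ell>\lambda$, cut the interval into equal pieces with length in $[\lambda/2,\lambda]$. For the third bound, let $X$ be $\alpha$ averaged successively over windows of lengths $\ell$ and $\lambda$, and use (\ref{amgm}) to compare $\av{X^3}$ with $M(\ell)$ and with $M(\lambda)$.

We will also smooth in time with the Gaussian $p_\tau(t)=(4\pi\tau)^{-1/2}e^{-t^2/4\tau}$. Put $A_\tau=p_\tau*\alpha$ and $\delta_\tau=\sup_t\Delta(A_\tau(\cdot+t),\alpha_*)/(1+t^2)$. The Gaussian is a mixture of centered windows whose length has density proportional to $\ell^2\tau^{-3/2}e^{-\ell^2/16\tau}$. The integral of this density against $\tau^{-1/4}d\tau$ on $(0,1)$ is at most $C\sqrt\ell\,e^{-\ell^2/32}$. Convexity and (\ref{delta}) therefore give, with constants depending only on $b$,
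\begin{equation}\label{gauss}
\delta_\tau\le C\tau^{-3/4}\D\quad(\tau\le1),\qquad \int_0^1\tau^{-1/4}\delta_\tau\,d\tau\le C\D .
\end{equation}

To prove (\ref{oneway}), expand the periodic density as $\frac12\sum_n\varepsilon^n\rho^{(n)}$ and the current as $\sum_n\varepsilon^nv^{(n)}$. Here $\rho^{(0)}=1$ and
\begin{equation}\label{series}
\rho^{(n)}(t)=-\int_0^\infty\alpha(t-s)\,P_s'*\big(f\rho^{(n-1)}(t-s)\big)ds,\qquad v^{(n)}=\tfrac12\av{\alpha\,(f,\rho^{(n-1)})}.
\end{equation}
The series converge for small $\varepsilon$, by (\ref{heat}). Since $f$ is even with zero mean and $\rho^{(1)}$ is odd, $v^{(1)}=v^{(2)}=0$. It suffices to show that for small $b$
\begin{equation}\label{goal}
v^{(3)}\le-c\,b^3\D,\qquad |v^{(n)}|\le C^n\D\quad(n\ge4),
\end{equation}
where $c$ is absolute and $C$ depends only on $b$.

\medskip

Consider \emph{the cubic term} first. All constants in this step are absolute. Let $g_t(x)=P_t(x-b)-P_t(x+b)$ be the Dirichlet heat kernel of $(0,1)$ with source at $b$, and put
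\[
z(t)=g_t(b),\qquad m(t)=g_t'(b)=-P_t'(2b)\ge0,\qquad y=z-b\,m .
\]
An integration by parts in (\ref{series}) gives
\begin{equation}\label{cubic}
-v^{(3)}=\int_0^\infty\!\!\int_0^\infty\big[K(s,s')-b\,z(s+s')\big]\av{\alpha(t)\alpha(t+s)\alpha(t+s+s')}ds\,ds',\qquad K(s,s')=\int_0^bg_sg_{s'}\,dx .
\end{equation}
This kernel has zero total mass, since a constant schedule carries no current. We will bound (\ref{cubic}) from below by an integral of $M(\ell)$ alone.

For small $b$ the function $y$ is decreasing. For $t\ge b$, use
\[
y=2\sum_{n\ge1}\sin(n\pi b)\big[\sin(n\pi b)-n\pi b\cos(n\pi b)\big]e^{-n^2\pi^2t}.
\]
The coefficients with $n\le1/b$ are nonnegative and the first is of order $b^4$. The remaining terms contribute only $O(e^{-1/b}e^{-\pi^2t})$ to $\dot y$. For $t\le b$, use images. With $\Gamma(u)=1-(1+u)e^{-u}$, the central image gives $(4\pi t)^{-1/2}\Gamma(\lambda/t)$, whose derivative is at most $-c\sqrt b$. The other images contribute $O(e^{-1/(5b)})$ to $\dot y$.

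The heat equation gives $(\partial_s-\partial_{s'})K=m(s)y(s')-y(s)m(s')$, and $K(0^+,s')=z(s')/2$. Integrating at fixed $s+s'$, we find
\[
K(s,s')=w(s+s')+B(s,s')+B(s',s),\qquad w=\tfrac12z-y*m,\qquad B(s,s')=\int_0^sm(u)\,y(s+s'-u)\,du,
\]
where $*$ is now convolution in time. Put $S(u,u')=\int_{t+u}^{t+u'}\alpha$ and
\[
Q(\ell)=\av{\alpha\,S(0,\ell)^2}=\av{\alpha\,S(-\ell,0)^2}=\tfrac13\frac{d}{d\ell}\big[\ell^3M(\ell)\big].
\]
In (\ref{cubic}), the term $w$ contributes $\frac12\int(-\dot w)Q\,d\ell$, and the term $B(s,s')$ contributes
\[
\frac12\iint m(u)\,\big(-\dot y(\ell)\big)\av{\alpha\,S(u,u+\ell)^2}du\,d\ell .
\]
All the weights in the last integral are nonnegative, so we may insert the Cauchy-Schwarz inequality
\[
S(u,u+\ell)^2\ge\ell\left[\frac{S(0,u+\ell)^2}{u+\ell}-\frac{S(0,u)^2}{u}\right].
\]
The term $B(s',s)$ is treated in the same way with time reversed. Since $\int y=b/2$, the total contribution of $K$ is at least $\frac12\int\Phi(\ell)Q(\ell)\,d\ell/\ell$, where
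\[
\Phi=-t\dot w+2\,m*(-t\dot y)-b\,m .
\]
One more integration by parts yields
\begin{equation}\label{reduced}
-v^{(3)}\ge\int_0^\infty(\omega-\omega_1)\,M\,d\ell,\qquad \omega=\frac\ell6\,(\Phi-\ell\dot\Phi),\qquad \omega_1=\frac{b\,\ell^3}{6}\,\ddot z .
\end{equation}
Every step is an equality for $\alpha\equiv1$, so $\int(\omega-\omega_1)=0$.

The two weights live on different time scales. From $z=2\sum_n\sin^2(n\pi b)e^{-n^2\pi^2t}$ we get
\begin{equation}\label{om1}
0<\omega_1\le C\min\{b\sqrt\ell,\ b^3/\sqrt\ell\}\,e^{-\ell},\qquad \omega_1\ge c\,b^3\ \text{ on }[3,4].
\end{equation}
To find $\omega$, take Laplace transforms in the variable $\nu=\kappa^2$, and set $X=\kappa b$ and $\chi=\coth\kappa$. Then $\hat z=\sinh X(\cosh X-\chi\sinh X)/\kappa$ and $\hat m=(\cosh2X-\chi\sinh2X)/2$, so that
\begin{align}
\hat\Phi&=\tfrac12\partial_\nu(\nu\hat z)+\hat m^2\,\partial_\nu(\nu\hat z/\hat m)-b\,\hat m^2-b\,\hat m\nonumber\\
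&=\frac b4\left[\frac{\sinh2X}{X}(\cosh X-\chi\sinh X)^2+(\chi^2-1)\cosh2X-(\chi\cosh2X-\sinh2X)^2\right].\label{laplace}
\end{align}
Setting $\chi=1$ gives $(1-e^{-4X})/(8\kappa)-be^{-4X}/4$, which is the transform of
\[
\Phi_0(t)=\frac{\Gamma(4\lambda/t)}{8\sqrt{\pi t}}.
\]
This function is positive and decreasing. Hence the corresponding weight $\omega_0=\ell(\Phi_0-\ell\dot\Phi_0)/6$ satisfies $c\,\Gamma(4\lambda/\ell)\sqrt\ell\le\omega_0\le C\sqrt\ell$. Expanding $\chi$ in powers of $e^{-2\kappa}$ shows that $\Phi-\Phi_0$ consists of images at distance at least 1. Thus $\omega=\omega_0+O(e^{-1/(5\ell)})$ for $\ell\le1$.

For the tail of $\omega$, invert (\ref{laplace}) along the rays $\arg(\nu+2)=\pm3\pi/4$, which leave all the poles $-n^2\pi^2$ on their left. On these rays $\chi$ is bounded and
\[
\hat\Phi=\tfrac14b-\tfrac23b^3\nu+O(b^4|\kappa|^3).
\]
This is Taylor's formula when $|X|\le1$, and it follows from $\hat\Phi=O(b)$ when $|X|>1$. The polynomial part contributes nothing at positive times. Hence
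\begin{equation}\label{om}
|\omega(\ell)|\le C\,b^4\ell^{-3/2}e^{-\ell}.
\end{equation}

Fix a large number $R$ and then take $b$ small. Split
\[
\omega-\omega_1=\omega_+-\omega_-+\omega_{\rm rest},\qquad \omega_+=(\omega-\omega_1){\bf 1}_{\ell\le R\lambda},\qquad \omega_-=\omega_1{\bf 1}_{\ell\ge b}.
\]
By the estimates above, $\omega_0/2\le\omega_+\le2\omega_0$ on $(0,R\lambda]$, and both $\omega_+$ and $\omega_-$ have mass between $cb^3$ and $Cb^3$. Moreover
\[
\int(1+\ell^2)|\omega_{\rm rest}|\,d\ell\le Cb^3(R^{-1/2}+\sqrt b),
\]
and the same quantity bounds the difference of the two masses. Replace $M$ by $M-M(\lambda)$ in (\ref{reduced}). Let $\ell$ and $\ell'$ be independent, with densities proportional to $\omega_+$ and $\omega_-$. Then (\ref{delta}) gives
\[
-v^{(3)}\ge\Big(\int\omega_-\Big)\,\E\big[M(\ell)-M(\ell')\big]-Cb^3(R^{-1/2}+\sqrt b)\,\D .
\]
Now apply (\ref{window}). Its first term has mean at least $c\D$, as one sees by keeping only the event $\ell\le\lambda$, $3\le\ell'\le4$ and using that $\D$ is a minimum over $Y$. By (\ref{delta}), its second term is at most $C(\ell/b)[(\lambda/\ell)^{3/2}+1]\D$ in size, and this has mean at most $CRb\,\D$. Altogether,
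\[
-v^{(3)}\ge b^3\big(c-CRb-CR^{-1/2}-C\sqrt b\big)\D .
\]
This is the first half of (\ref{goal}).

\medskip

For \emph{the higher terms}, constants depend only on $b$. Each $\rho^{(n)}(x,t)$ is a multilinear expression $\int\alpha(t+t_1)\cdots\alpha(t+t_n)\,d\Lambda$, where the signed measure $\Lambda$ does not depend on $\alpha$. Give such an expression the norm $\int e^{\max|t_i|}\,d|\Lambda|$, which is submultiplicative.

Induction on (\ref{series}), using (\ref{heat}) and (\ref{kink}), shows that $\rho^{(n)}(x)$ and $\rho^{(n)\prime}(x)$ have norm at most $C^n$, uniformly in $x$. By the second bound in (\ref{heat}), the increments of $\rho^{(n)}(\pm b)$ and $\rho^{(n)\prime}(\pm b)$ over a time $s$ have norm at most $C^n\sqrt{|s|}\,e^{|s|}$. Here it is essential that the singular term of (\ref{kink}) drops out at the kinks. The same bounds hold for the backward terms
\[
q^{(0)}=1,\qquad q^{(n)}(t)=\int_0^\infty\alpha(t+s)\,P_s'*\big(fq^{(n-1)}(t+s)\big)ds .
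\]

Let the schedule be smooth for the moment, and write $\varrho=\sum_n\varepsilon^n\rho^{(n)}$ and $q=\sum_n\varepsilon^nq^{(n)}$. Integration by parts in (\ref{series}) shows that the functional derivative of $v^{(n)}$ with respect to $\alpha(t)$ is the coefficient of $\varepsilon^{n-1}$ in $\frac12(f,\varrho q)$. We have
\[
\dot\varrho=-(\alpha F\varrho-\varrho')',\qquad \dot q=-(\alpha Fq+q')',
\]
and both brackets are continuous in $x$. Between the kinks, $\partial_t(\varrho q)=-(\alpha F\varrho q+\varrho q'-\varrho'q)'$. Collecting the boundary terms, we obtain
\begin{equation}\label{wronskian}
\frac{d}{dt}(f,\varrho q)=(\varrho q'-\varrho'q)(-b)-(\varrho q'-\varrho'q)(b).
\end{equation}
Let $\Omega_n(t)$ be half the coefficient of $\varepsilon^{n-1}$ in (\ref{wronskian}). Then $\Omega_n(t+s)-\Omega_n(t)$ has norm at most $C^n\sqrt{|s|}\,e^{|s|}$, and its measure $\Lambda$ has total mass zero.

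Evaluate $\Omega_n$ on the schedule $A_\tau$. Since $\partial_\tau A_\tau=\ddot A_\tau$ and $\dot A_\tau=\dot p_{\tau/2}*A_{\tau/2}$,
\[
\frac{d}{d\tau}v^{(n)}[A_\tau]=-\big\langle\Omega_n\dot A_\tau\big\rangle=-\int\dot p_{\tau/2}(s)\av{A_{\tau/2}(t)\,[\Omega_n(t+s)-\Omega_n(t)]}ds .
\]
The last average is an integral against $\Lambda$ of averaged products of $n$ shifted functions. Apply (\ref{amgm}) with $Y=\alpha_*$. The terms $\av{X_i^n}$ do not depend on the shifts, so they integrate to zero. This leaves
\[
\Big|\frac{d}{d\tau}v^{(n)}[A_\tau]\Big|\le C^n\tau^{-1/4}(\delta_\tau+\delta_{\tau/2}),\qquad \tau\le1 .
\]
The kernel of $v^{(n)}$ also has mass zero, because constant schedules carry no current. The same argument therefore gives $|v^{(n)}[A_1]|\le C^n\delta_1$. As $\tau\to0$, $v^{(n)}[A_\tau]$ tends to $v^{(n)}[\alpha]$. Integrating in $\tau$ with (\ref{gauss}) proves the second half of (\ref{goal}), and hence (\ref{oneway}) for small $\varepsilon$.

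\medskip

It remains to bound \emph{the gain from fluctuations}. Return to an arbitrary protocol, extended periodically from $[0,t_f)$, and put $\bar\D=\E\D$. Let
\[
\theta(t)=\int_0^1\!\!\int_0^1\alpha(t-s-s')\,ds\,ds',\qquad\text{so that}\qquad\dot\theta=\alpha_{[-1,0]}-\alpha_{[-2,-1]} .
\]
For $2\le t\le t_f$ this process is nonanticipating, and $H_{\theta}(x_i)$ has drift $(\alpha-\theta)FH_\theta'+\dot\theta\,\partial_\theta H_\theta$. The same formula, integrated against $\rho$, gives the mean-field displacement pathwise up to $O(1)$. Subtracting, we can rewrite (\ref{split}) as
\begin{equation}\label{split2}
\frac{\E[x_{\rm cm}(t_f)-x_{\rm cm}(0)]}{t_f}=\E\,v[\alpha]+\E\big\langle(\alpha-\theta)Y+\dot\theta\,Y_1\big\rangle+O(1/t_f),
\end{equation}
where $Y=(FH'_\theta,\eta)$ and $Y_1=(\partial_\theta H_\theta,\eta)$ are also extended periodically.

Write $\|X\|^2=\E\av{X^2}$. The test functions in $Y$ and $Y_1$ are random only through $\theta$, and
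\[
\sup_\theta|(\phi_\theta,\eta)|\le|(\phi_0,\eta)|+\int_0^1|(\partial_\theta\phi_\theta,\eta)|\,d\theta .
\]
Thus (\ref{fluc}) and $|\dot\theta|\le1$ imply
\[
\|Y\|+\|Y_1\|\le CN^{-1/2},\qquad \|Y(\cdot+s)-Y\|\le CN^{-1/2}|s|^{1/4}.
\]
By (\ref{delta}), (\ref{gauss}) and H\"older's inequality, $\|\dot\theta\|+\|A_1-\theta\|\le C\bar\D^{1/3}$. Up to an error $CN^{-1/2}\bar\D^{1/3}$, the fluctuation term in (\ref{split2}) is therefore
\[
\E\av{(\alpha-A_1)Y}=\int_0^1\E\big\langle\dot A_{\tau/2}\,(\dot p_{\tau/2}*Y)\big\rangle\,d\tau .
\]
Since $\dot p_\tau$ has zero integral, $\|\dot p_\tau*Y\|\le CN^{-1/2}\tau^{-3/8}$. For the same reason, $\dot A_\tau=\int\dot p_{\tau/2}(s)[A_{\tau/2}(\cdot-s)-\alpha_*]\,ds$, and (\ref{gauss}) gives
\begin{equation}\label{adot}
\|\dot A_\tau\|\le C\tau^{-1/2}\min\{1,\ \bar\D^{1/3}\tau^{-1/4}\}.
\end{equation}
Splitting the integral at $\tau=\bar\D^{4/3}$ bounds it by $CN^{-1/2}\bar\D^{1/6}$. Inequality (\ref{oneway}) holds for each realization of $\alpha$. Letting $t_f\to\infty$ in (\ref{split2}), we conclude that
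\begin{equation}
v\le\max_{\bar\D\ge0}\big[CN^{-1/2}\bar\D^{1/6}-c\,\bar\D\big]\le CN^{-3/5}.
\end{equation}
Together with Theorem 1, this proves (\ref{thm2}). The argument applies equally if $\alpha$ may take any value in $[0,1]$.

Finally, suppose that the mean switching rate is at most $r$. For large $t_f$ we have $\E\langle|\dot A_\tau|\rangle\le1+r$, while $|\dot A_\tau|\le C\tau^{-1/2}$. So the 1 in (\ref{adot}) can be replaced by $(1+r)^{1/2}\tau^{1/4}$. The gain is then at most $CN^{-1/2}(1+r)^{1/8}\bar\D^{1/4}$, and maximizing as before gives (\ref{rate}). This completes the proof of Theorem 2.

\medskip

In summary, a controller that only chooses the order of an on phase and an off phase, once in each time of order $N^{-2/5}$, drives any sawtooth ratchet with a current of order at least $N^{-3/5}$. For a weak and strongly opposing sawtooth this is optimal up to a constant factor, and by (\ref{rate}) so is its switching rate. For those potentials no protocol can follow the $1/\sqrt N$ law proposed for opposing asymmetries.

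Several questions remain open. We have not computed $a_0$ or $V_*(a)$, and we do not claim the upper bound (\ref{thm2}) for the values $a=2/3$, $V_0=5kT$ simulated in \cite{reversal}. The restrictions enter only through (\ref{oneway}), so the exponent is $3/5$ wherever that deterministic inequality holds. Its full range is unknown to us, and open-loop reversals do occur for other potential shapes \cite{chauwin}. The lower bound uses the kinks of the potential, so a smooth potential may have a different exponent. It would also be interesting to know whether $N^{3/5}v_N$ converges.

\begin{thebibliography}{99}
\bibitem{reimann} P. Reimann, Phys. Rep. {\bf 361}, 57 (2002).
\bibitem{cdp} F. J. Cao, L. Dinis and J. M. R. Parrondo, Phys. Rev. Lett. {\bf 93}, 040603 (2004).
\bibitem{threshold} L. Dinis, J. M. R. Parrondo and F. J. Cao, Europhys. Lett. {\bf 71}, 536 (2005); M. Feito and F. J. Cao, Phys. Rev. E {\bf 74}, 041109 (2006).
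\bibitem{craig} E. M. Craig, N. J. Kuwada, B. J. Lopez and H. Linke, Ann. Phys. (Leipzig) {\bf 17}, 115 (2008).
\bibitem{roca} F. Roca, J. P. G. Villaluenga and L. Dinis, \emph{Optimal protocol for a collective flashing ratchet}, arXiv:1602.00469.
\bibitem{optimal} M. Feito and F. J. Cao, J. Stat. Mech. P01031 (2009).
\bibitem{reversal} M. Feito and F. J. Cao, \emph{Transport reversal in a delayed feedback ratchet}, arXiv:0711.4784.
\bibitem{gast} N. Gast and B. Gaujal, Discrete Event Dyn. Syst. {\bf 21}, 63 (2011).
\bibitem{harris} T. E. Harris, J. Appl. Probab. {\bf 2}, 323 (1965).
\bibitem{aronson} D. G. Aronson, Ann. Scuola Norm. Sup. Pisa {\bf 22}, 607 (1968).
\bibitem{vorotnikov} D. Vorotnikov, \emph{The flashing ratchet and unidirectional transport of matter}, arXiv:1003.3422.
\bibitem{kuv} S. Kondratyev, J. M. Urbano and D. Vorotnikov, \emph{On the bulk velocity of Brownian ratchets}, arXiv:1408.1548.
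\bibitem{chauwin} J. F. Chauwin, A. Ajdari and J. Prost, Europhys. Lett. {\bf 32}, 373 (1995).
\end{thebibliography}

\end{document}
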